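# Least favorable densities for robust testing of many hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huber proved that testing between two total variation balls is exactly as hard as testing between two fixed densities, one from each ball. We extend his theorem to any number of disjoint balls, up to a factor in the sample size that does not depend on their number. One choice of densities serves all error levels simultaneously. The factor is $O(\log(2/\Delta))$, where $\Delta$ is the smallest distance between the nominal densities. It is therefore a constant at any fixed contamination level, however close the balls come to touching. For equal radii it becomes a universal constant if the densities may be chosen from balls of triple radius.

KEY WORDS AND PHRASES: robust detection, multiple hypotheses, least favorable distributions, sample complexity

## 1 Results

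Consider nominal densities $f^{(1)},\dots,f^{(k)}$ on $\mathbb R^d$, $k\ge2$, and write $V(f,g)=\frac12\int|f-g|$. An i.i.d. sample is drawn from a density in one of the balls
$$H_j=\{f: V(f,f^{(j)})\le r_j\},\qquad j=1,\dots,k,$$
and we must find the index $j$. We assume only that the balls are disjoint:
$$r_i+r_j<V(f^{(i)},f^{(j)})\qquad (i\ne j).$$
Put $\Delta=\min_{i\neq j}V(f^{(i)},f^{(j)})$. Let $N(H,\delta)$ be the least $n\ge1$ for which some test, possibly randomized, based on $n$ observations has error probability at most $\delta$ for every $f\in\bigcup_jH_j$.

A *selection* is a vector $g=(g_1,\dots,g_k)$ with $g_j\in H_j$. Define $N(g,\delta)$ in the same way for the $k$ simple hypotheses $g_1,\dots,g_k$. This is the sample size needed by a statistician who is told how each nominal density would be distorted. Clearly $N(g,\delta)\le N(H,\delta)$.

For $k=2$, Huber [10] found a least favorable selection, for which equality holds at every $\delta$. Huber and Strassen [11] extended this to capacities, and Buja [4] studied least favorable experiments more generally. For $k>2$, least favorable densities in Huber's exact sense are no longer guaranteed to exist. Fauß, Zoubir and Poor [6, Sections VI–VII] explain the obstruction and turn to sequential tests. The recent analysis of robust sample complexity by Vallinayagam, Pensia and Jog [15] rests on Huber's pair and concerns $k=2$.

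Devroye, Györfi and Lugosi [5] pointed out this gap in Huber's theory. They gave a test for every $k$ with error at most $2k(k-1)^2e^{-n\epsilon^2/2}$, where $\epsilon$ is a margin between the balls. This bound can be far from the best possible for given nominal densities. Bounds adapted to the densities come from the pairwise tests of Le Cam [12] and Birgé [2]; see also Goldenshluger, Juditsky and Nemirovski [8]. With
$$\rho_{ij}=\sup_{f\in H_i,\,f'\in H_j}\int\sqrt{ff'},\qquad \rho=\max_{i\ne j}\rho_{ij}<1,$$
they give, for $\rho>0$,
$$\frac{\log(1/(4\delta))}{2\log(1/\rho)}\le \max_gN(g,\delta)\le N(H,\delta)\le\left\lceil\frac{\log(k/\delta)}{\log(1/\rho)}\right\rceil. \tag{1}$$
At a fixed small error level the two ends differ by a factor of order $\log k$, and either end can be the correct one (see Section 2). We know of no better general comparison in the literature.

Our aim is to remove the dependence on $k$ from the comparison of the two middle terms. Throughout, $C$ denotes a universal constant whose value may change from line to line.

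**Theorem 1** *There is a selection $g^*$ such that, for all $0<\delta\le1/4$,*
$$N(g^*,\delta)\le N(H,\delta)\le C\log(2/\Delta)\,N(g^*,\delta).$$

Thus, whatever error probability below $1/4$ is achievable for the simple hypotheses $g^*$ with $n$ observations is achievable uniformly over the balls with $Cn\log(2/\Delta)$ observations. If all radii equal $r>0$, then $\Delta>2r$ and the factor is at most $C\log(1/r)$, for every $k$ and all nominal densities.

The radii are the same on both sides of Theorem 1. This matters because, already for $k=2$, a change of $o(r)$ in the radius can change the sample size polynomially [15]. If we do allow larger radii, the logarithm disappears.

**Theorem 2** *Let $r_1=\dots=r_k=r$. There are densities $g^*_j$ with $V(g_j^*,f^{(j)})\le3r$ such that $N(H,\delta)\le C\,N(g^*,\delta)$ for all $0<\delta\le1/4$.*

Our tests produce successively shorter lists of candidates. A *list rule of size $L$* is a randomized map from the sample to a set of at most $L$ indices. It *misses* if the true index is not in the set. We use three standard facts.

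**(a) Minimax theorem.** Fix $n$, $L$ and a set of pairs $(j,f)$. Suppose that for every finitely supported prior on these pairs, some list rule of size $L$ has average miss probability at most $\delta$. Then one rule has miss probability at most $\delta$ for every pair. This follows from Sion's theorem [14], since the rules form a weak\* compact convex set on which each miss probability is affine and continuous.

**(b) Pairwise tests** ([2], [12, Chapter 16]). There is a test between $H_i$ and $H_j$, based on $n$ observations, with both error probabilities at most $\rho_{ij}^n$. Conversely, if $f$ and $f'$ can be tested with both errors at most $\delta$, then $(\int\sqrt{ff'})^n\le2\sqrt\delta$. The *tournament* on a list $\Lambda$ runs all pairwise tests on $n$ fresh observations and accepts the index that wins all its tests, if there is one. If the true index $i$ is in $\Lambda$, it errs with probability at most $\sum_{j\in\Lambda\setminus\{i\}}\rho_{ij}^n$.

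**(c) Majority vote.** For $\delta\le1/4$ and an integer $a\ge1$, we have $N(g,\delta^a)\le10a\,N(g,\delta)$. Indeed, a vote among $10a$ independent repetitions errs with probability at most $(4\delta(1-\delta))^{5a}\le\delta^a$.

Write $M(\delta)=\max_gN(g,\delta)$, which is finite by (b). In Lemmas 1–3 we fix $\delta\le1/64$ and an integer $m\ge M(\delta)$, and put $t=\log(1/\delta)$. Every selection $g$ then has a test $\phi^g$ with $m$ observations and error at most $\delta$. We write $\phi^g_j(x)$ for the probability that this test accepts $j$ on the sample $x$. By (b),
$$\rho^m\le2\sqrt\delta\le e^{-t/4}. \tag{2}$$

The first lemma eliminates $k$.

**Lemma 1** *Let $r=\max_jr_j$. There is a list rule of size $e^{20(rm+t)}$ that uses $12m$ observations and misses with probability at most $5\delta$ for every $f\in\bigcup_jH_j$.*

**Proof.** At most one radius exceeds $1/2$. We always put its index on the list, so we need only consider true indices $j$ with $r_j\le1/2$.

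First suppose that the true density belongs to
$$T_j=\{f:(1-r_j)f\le f^{(j)}\}\subset H_j .$$
Such densities satisfy $f^{\otimes m}\le e^{2rm}(f^{(j)})^{\otimes m}$. Take a finitely supported prior on pairs $(j,f)$ with $f\in T_j$, and let $\pi_j$ be the probability of $j$. Draw a random selection $G$ by drawing each $G_j$ independently from the prior conditioned on $j$. If $\pi_j=0$, take $G_j=f^{(j)}$. Define
$$w_j(x)=\mathbb E\,\phi_j^G(x),\qquad L=e^{2rm}/\delta,\qquad \Lambda(x)=\{j:w_j(x)\ge1/L\}.$$
Since $\sum_jw_j=1$, this list has size at most $L$. Its average miss probability is
$$
\begin{aligned}
\sum_j\pi_j\,\mathbb E\int_{\{w_j<1/L\}}G_j^{\otimes m}
&\le\delta+\sum_j\pi_j\,\mathbb E\int_{\{w_j<1/L\}}\phi^G_j\,G_j^{\otimes m}\\
&\le\delta+e^{2rm}\sum_j\pi_j\int_{\{w_j<1/L\}}w_j\,(f^{(j)})^{\otimes m}\;\le\;2\delta .
\end{aligned}
$$
By (a), a single rule $\Lambda_0$ of size $L$, using $m$ observations, misses with probability at most $2\delta$ on all the sets $T_j$.

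Now let $f\in H_j$ be arbitrary, and let $u$ be the density proportional to $\min(f,f^{(j)})$. Then $u\in T_j$ and $f\ge(1-r_j)u$. We may therefore regard each observation as drawn from $u$ with probability $1-r_j$, and as an outlier otherwise. Let $B$ be the number of outliers among $12m$ observations, and put
$$b=\min\{10m,\lceil24rm+t\rceil\}.$$

We claim that $\mathbb P\{B>b\}\le2\delta$. Since $\mathbb Ee^B\le e^{24rm}$, we have $\mathbb P\{B>24rm+t\}\le\delta$. For the other term of the minimum, take $i\neq j$ and a selection with $g_i=f^{(i)}$ and $g_j=(1-r_j)f^{(j)}+r_jf^{(i)}$. As $g_j^{\otimes m}\ge r_j^mg_i^{\otimes m}$, its test shows that $\delta\ge r_j^m(1-\delta)$. Hence
$$\mathbb P\{B>10m\}\le\binom{12m}{2m}r_j^{10m}\le2^{9m}r_j^{10m}\le r_j^m\le2\delta ,$$
and the claim follows.

If $B\le b$, a uniformly chosen $m$-subset of the observations contains no outlier with probability
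$$\prod_{i=0}^{B-1}\Big(1-\frac m{12m-i}\Big)\ge2^{-b}.$$
Apply $\Lambda_0$ to $\lceil2^bt\rceil$ independently chosen subsets and take the union of the lists. Given $B\le b$, the probability that every subset contains an outlier is at most $\delta$. The observations in the first subset without outliers are i.i.d. with density $u$, so its list misses with probability at most $2\delta$.

The total miss probability is at most $5\delta$. The size is at most $1+\lceil2^bt\rceil L\le e^{20(rm+t)}$. □

The second lemma reduces the size of a list to its square root.

**Lemma 2** *Let $K\ge(12m/\delta)^4$ and let $I$ be a set of at most $K$ indices. There is a list rule of size $\sqrt K$ that uses $12m$ observations and misses with probability at most $\delta$ for every $f\in\bigcup_{j\in I}H_j$.*

**Proof.** Put $L=K^{1/4}$ and $\beta=\delta^{1/(4m)}$, and define $\lambda\in(0,1/2]$ by $L^{-\lambda}=\sqrt\delta$. Say that $j$ is *near* a density $q$ if $\int g_j^{1-\lambda}q^\lambda>\beta$ for some $g_j\in H_j$.

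At most $L$ indices are near any given $q$. Otherwise, complete the corresponding densities $g_j$ to a selection $g$. One of the near indices has $\int\phi^g_j\,q^{\otimes m}\le1/L$. Writing $1=\phi_j^g+(1-\phi_j^g)$ and applying Hölder's inequality to each part gives the contradiction
$$\delta^{1/4}=\beta^m<\int(g_j^{\otimes m})^{1-\lambda}(q^{\otimes m})^\lambda\le L^{-\lambda}+\delta^{1-\lambda}\le2\sqrt\delta .$$

By (a), it suffices to treat a finitely supported prior. Discard the indices of prior probability zero. Let $p_j$ be the joint density of $n=12m$ observations given the index $j$, and let $p$ be the unweighted average of the $p_j$. Then $p\ge p_j/K$. We use the same letters for marginal and conditional densities.

Write $X^i=(X_1,\dots,X_i)$. When $p_j(X^i)>0$, the conditional density $p_j(\cdot\mid X^i)$ of the next observation belongs to $H_j$ by convexity, and we set
$$a_{j,i}=\int p_j(y\mid X^i)^{1-\lambda}\,p(y\mid X^i)^\lambda\,dy .$$
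List $j$ if $a_{j,i}>\beta$ for some $0\le i<n$. Such a $j$ is near $p(\cdot\mid X^i)$, so the list has at most $nL\le\sqrt K$ elements.

Under $p_j$, the variables
$$Z_i=\left(\frac{p(X^i)}{p_j(X^i)}\right)^{\lambda}\mathbb I\{a_{j,0}\le\beta,\dots,a_{j,i-1}\le\beta\}$$
satisfy $Z_0=1$ and $\mathbb E\{Z_{i+1}\mid X^i\}\le\beta Z_i$. If $j$ is missed, then $Z_n\ge K^{-\lambda}=\delta^2$. By Markov's inequality this has probability at most $\delta^{-2}\beta^n=\delta$. □

The third lemma uses the shape of the balls. Two disjoint balls may nearly touch, but no density can be very close to many of them.

**Lemma 3** *Let $\ell=\lceil4/\Delta\rceil$, and let $I$ be a set of at most $K$ indices. If $n\ge\ell^4(\ell\log K+t)/2$, there is a list rule of size $\ell-1$ that uses $n$ observations and misses with probability at most $\delta$ for every $f\in\bigcup_{j\in I}H_j$.*

**Proof.** Fix $U\subset I$ with $|U|=\ell$. For $j\in U$ and $1\le s<\ell$, let $A_j^s$ be the set of $x$ at which $f^{(j)}(x)$ is among the $s$ largest of the values $f^{(i)}(x)$, $i\in U$. Ties are broken by index. Put
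$$u_s=\sum_{j\in U}\int_{A_j^s}f^{(j)}-s,\qquad v=\frac1{\ell-1}\sum_{i<j\text{ in }U}V(f^{(i)},f^{(j)}).$$
The $a$-th largest value at $x$ is counted $\ell-a$ times in $\sum_s\sum_jf^{(j)}\mathbb I_{A^s_j}$. It is counted equally often in $\sum_{i<j}\max(f^{(i)},f^{(j)})$. Since $\int\max(f,g)=1+V(f,g)$, we obtain
$$\sum_{s=1}^{\ell-1}u_s=(\ell-1)v,\qquad\text{while}\qquad u_{\ell-1}=1-\int\min_{j\in U}f^{(j)}\le1 . \tag{3}$$
Disjointness gives $v>\sum_{j\in U}r_j$, and also $v\ge\ell\Delta/2\ge2$. By (3), some $s\le\ell-2$ satisfies
$$u_s\ge v+\frac{v-1}{\ell-2}>\sum_{j\in U}r_j+\frac1\ell .$$
Fix such an $s$ and write $A_{U,j}=A^s_j$. Every point lies in exactly $s$ of these sets, so the empirical measure $\mu_n$ satisfies $\sum_{j\in U}\mu_n(A_{U,j})=s$. Consequently, for every sample, at least one $j\in U$ has
$$\mu_n(A_{U,j})<\int_{A_{U,j}}f^{(j)}-r_j-\frac1{\ell^{2}}. \tag{4}$$

Remove from $I$ every $j$ that satisfies (4) for some $U\ni j$. Fewer than $\ell$ indices remain. If $f\in H_j$, then $\int_Af\ge\int_Af^{(j)}-r_j$ for all $A$. By Hoeffding's inequality [9], $j$ is removed with probability at most $K^{\ell}e^{-2n/\ell^4}\le\delta$. □

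The last lemma merges the hardest selections for different error levels into one.

**Lemma 4** *There is a selection $g^*$ with $M(\delta)\le C\,N(g^*,\delta)$ for all $0<\delta\le1/4$.*

**Proof.** If $\rho=0$, then $M(\delta)=1$ and there is nothing to prove. Otherwise put $\kappa=\log(1/\rho)$. After relabeling, choose $g_1^*\in H_1$ and $g_2^*\in H_2$ with $\int\sqrt{g_1^*g_2^*}\ge\rho^2$.

For $s\ge1$ let
$$\delta_s=4^{-2^s},\quad t_s=\log(1/\delta_s),\quad m_s=M(\delta_s),\quad L_s=\delta_s^{-2},\quad p_s=2^{-s}\ge\sqrt{\delta_s},$$
and let $g^s$ be a selection with $N(g^s,\delta_s)=m_s$. Give each index $j\ge3$ an independent random color, equal to $s$ with probability $p_s$. Set $g_j^*=g_j^s$ if $j$ has color $s$. We show that, with positive probability,
$$m_s\le82\,N(g^*,\delta_s^3)\qquad\text{for all }s\ge1. \tag{5}$$
This suffices. Any $\delta\le1/4$ satisfies $\delta^2\le\delta_s\le\delta$ for some $s$, so $M(\delta)\le82N(g^*,\delta^6)$, and (c) applies.

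Put $n_s'=\lceil5t_s/\kappa\rceil$. Applying (b) to $g_1^*,g_2^*$ gives $N(g^*,\delta_s)\ge t_s/(8\kappa)$. Hence the inequality in (5) holds for every coloring when $m_s\le2n_s'$.

Suppose now that $m_s>2n'_s$, and put $n_s=\lfloor m_s/2\rfloor\ge m_s/3$. No list rule of size $L_s$ with $n_s$ observations has miss probability at most $\delta_s/2$ under all $g^s_j$, $j\ge3$. If one did, we could add the indices 1 and 2 to its list and run a tournament with $n_s'$ observations. This would test $g^s$ with fewer than $m_s$ observations and error at most $\delta_s/2+(L_s+1)\delta_s^5\le\delta_s$.

By (a), there is a prior $\pi$ on $\{3,\dots,k\}$ under which every such rule misses with probability greater than $\delta_s/2$. Let $v_j(x)=\pi_j(g_j^s)^{\otimes n_s}(x)$, and let $\tau(x)$ be the sum of all but the $L_s$ largest of these numbers. Then $\int\tau>\delta_s/2$.

Let $A$ be the set of indices of color $s$, and put
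$$e_A(x)=\sum_{j\in A}v_j(x)-\max_{j\in A}v_j(x),\qquad e_\emptyset=0.$$
Every test $\phi$ for $g^*$ with $n_s$ observations has maximal error at least $\int\sum_{j\in A}v_j(1-\phi_j)\ge\int e_A$.

Fix $x$ with $\tau(x)>0$. Let $c$ be the $L_s$-th largest $v_j(x)$, and put $y_j=\min(v_j(x),c)$ and $Y=\sum_jy_j=L_sc+\tau(x)$. The sum $\sum_{j\in A}y_j$ has mean $p_sY$ and variance at most $p_scY$. By Chebyshev's inequality it is at least $p_sY/2$, except with probability at most $4/(p_sL_s)$. When it is that large,
$$e_A(x)\ge\sum_{j\in A}y_j-c\ge p_s\tau(x)/2,$$
because $p_sL_s\ge2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-8/(p_sL_s)$ the exceptional points $x$ carry at most half of $\int\tau$. In that case $\int e_A>p_s\delta_s/8\ge\delta_s^3$, and so $N(g^*,\delta_s^3)>n_s\ge m_s/3$. Finally, $\sum_s8/(p_sL_s)\le8\sum_s\delta_s^{3/2}<1$, which proves (5). □

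**Proof of Theorem 1.** Let $\delta\le1/64$, $m=M(\delta)$, $t=\log(1/\delta)$ and $\ell=\lceil4/\Delta\rceil$. We construct a test with error at most $8\delta$ from $Cm\log\ell$ observations. Each step uses fresh observations. Put
$$h=m\ell^{-5}+4\log(12m/\delta),\qquad S=\lceil\log_2(20\ell^5)\rceil,\qquad K_s=\exp(2^{S-s}h).$$

*Step 1.* Lemma 1 gives a list of size at most $e^{20(m+t)}\le K_0$. It misses with probability at most $5\delta$.

*Step 2.* For $0\le s<S$, Lemma 2 reduces a list of size $K_s$ to one of size $K_{s+1}$. To keep the miss probabilities from adding up, take $2S$ blocks of $12m$ observations, each with its own randomization variable. For every choice of $S$ blocks, perform the $S$ reductions on those blocks in order. Output the union of the final lists.

Suppose that the true index survived Step 1. Go through the blocks in order until $S$ reductions have been made, using a block if its reduction retains the true index and skipping it otherwise. Given the past, a block is skipped with probability at most $\delta$. The union can miss only if at least $S+1$ blocks are skipped, which has probability at most $4^S\delta^{S+1}\le\delta$.

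The union has size at most $K=4^Se^h$. Since $\log m\le m\ell^{-5}+5\log\ell$,
$$\log K\le C(m\ell^{-5}+\log\ell+t).$$

*Step 3.* If $m\ell^{-5}\le\log\ell+t$, keep the list. Otherwise $\log K+t\le Cm\ell^{-5}$, and Lemma 3 reduces the list to fewer than $\ell$ indices with $Cm$ observations and miss probability at most $\delta$. In both cases the size is now at most $K'$, where $\log K'\le C(\log\ell+t)$.

*Step 4.* Run a tournament with $\lceil4m(1+t^{-1}\log K')\rceil\le Cm\log\ell$ observations. By (2), its error is at most $\delta$.

We have shown that $N(H,8\delta)\le C\log(2/\Delta)M(\delta)$ for $\delta\le1/64$. For a general $\delta\le1/4$, apply this with $\delta^3$. Since $8\delta^3\le\delta$, and $M(\delta^3)\le30M(\delta)$ by (c), Lemma 4 completes the proof. □

**Proof of Theorem 2.** The case $r=0$ is trivial. Let $H_j^+$ be the ball of radius $3r$ about $f^{(j)}$. If two of these balls meet, some selection from them has infinite sample size and we are done. So assume that they are disjoint, and let $M^+(\delta)\ge M(\delta)$ be the maximum of $N(g,\delta)$ over their selections. Fix $\delta\le1/64$ and put $m=M^+(\delta)$, $t=\log(1/\delta)$ and $s_{ij}=1-\rho_{ij}$. We first prove that
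$$\#\{j\ne i:s_{ij}<s\}\le2e^{10ms}\qquad\text{for }0<s\le r/560. \tag{6}$$

If $s_{ij}<s$, there are $f\in H_i$ and $f'\in H_j$ with $\int(\sqrt f-\sqrt{f'})^2\le2s$. Let $E=\{f>0,\ |f'-f|\le f/8\}$. Set $u=f'/f-1$ on $E$ and $u=0$ elsewhere. On $E$ we have $u^2f\le5(\sqrt f-\sqrt{f'})^2$. Off $E$ we have $|f'-f|\le35(\sqrt f-\sqrt{f'})^2$. Therefore $w=u\min(f,f^{(i)})$ satisfies
$$\int\frac{w^2}{f^{(i)}}\le10s,\qquad\int|w-(f'-f)|\le70s+\frac18\int(f-f^{(i)})_+\le\frac r4 .$$
In particular, $\alpha=\int w$ has $|\alpha|\le r/4$. Since $|w|\le f^{(i)}/8$, the function $q_j=(1-\alpha)f^{(i)}+w$ is a density, and $\int q_j^2/f^{(i)}\le1+10s$. Moreover,
$$\int|q_j-f^{(j)}|\le\int|f^{(i)}-f|+\int|f'-f^{(j)}|+\frac r4+|\alpha|\le\frac{9r}2 ,$$
so $q_j\in H_j^+$.

Complete these densities to a selection from the enlarged balls, and let $\phi$ be its test with $m$ observations. By the Cauchy–Schwarz inequality,
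$$(1-\delta)^2\le\Big(\int\phi_j\,q_j^{\otimes m}\Big)^2\le e^{10ms}\int\phi_j\,(f^{(i)})^{\otimes m}.$$
Summing over $j$ proves (6).

Now apply Lemma 1 to the original balls, and then run a tournament with $n=21\cdot1120\,m$ observations. Let $i$ be the true index.

Order the indices $j\ne i$ with $s_{ij}<r/560$ by increasing $s_{ij}$. By (6), the $a$-th of them has $a\le2e^{10ms_{ij}}$, and hence $\rho_{ij}^{20m}\le4/a^2$. Also $\rho_{ij}^{4m}\le\delta$ by (2). These indices contribute at most $\delta\sum_a4/a^2\le7\delta$ to the error of the tournament.

Every other $j\neq i$ satisfies
$$\rho_{ij}^m\le\min(e^{-rm/560},e^{-t/4})\le e^{-(rm+t)/1120}.$$
At most $e^{20(rm+t)}$ such indices are on the list, so they contribute at most $\delta$.

Thus $N(H,13\delta)\le CM^+(\delta)$. For a general $\delta\le1/4$ we have $13\delta^3\le\delta$, and we conclude as before, by (c) and Lemma 4 applied to the enlarged balls. □

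## 2 Discussion

METHODOLOGY. Several ingredients have known ancestors. Searching for an uncontaminated subsample goes back at least to Fischler and Bolles [7]. Ben-David, Bie, Kamath and Lechner [1] combine subsamples with a final selection step to handle added outliers. Total variation also allows mass to be deleted, and the random selection in Lemma 1 deals with that. The predictive densities in Lemma 2 are used in the spirit of Yang and Barron [17] and Walker [16]. The sets in Lemma 3 are many-density versions of the sets $\{f^{(i)}>f^{(j)}\}$ of [5], and (3) is a double count like Plotkin's [13]. The proofs apply with any $\sigma$-finite dominating measure.

PAIRS DO NOT DETERMINE THE SAMPLE SIZE. Take the sample space $\{1,\dots,k\}\cup\{0,1\}^k$. Let $q_j$ be uniform on the binary vectors whose $j$-th coordinate is 1. Let $f^{(j)}$ give mass $0.1$ to the point $j$ and equal $0.9q_j$ elsewhere. Then $\Delta=0.55$, and for any common radius $r\le0.1$ every $\rho_{ij}$ lies between $0.45$ and $0.94$.

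If $r=1/30$, the true point $j$ has probability at least $2/30$, while the rest of $\{1,\dots,k\}$ has probability at most $1/30$. Choosing the most frequent of these points shows that $N(H,1/4)$ is bounded in $k$. If $r=1/10$, then $(q_1,\dots,q_k)$ is a selection. Under a uniform prior no test for it succeeds with probability above $2^n/k$, so $N(H,1/4)$ has order $\log k$. The bounds (1) cannot tell these two cases apart, whereas Theorem 1 is accurate to a universal constant in both.

GROSS ERRORS. When mass can only be added, the answer is more explicit. Let $G_j=\{f:f\ge(1-\varepsilon)f^{(j)}\}$, where $\varepsilon/(1-\varepsilon)<\Delta$, which is the condition for disjointness. Let $m(\delta)$ be the larger of two sample sizes: that for the $k$ uncontaminated densities, and that for the hardest pair $G_i,G_j$. Then
$$m(\delta)\le N(G,\delta)\le C\Delta^{-7}m(\delta),\qquad 0<\delta\le1/4 .$$

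To prove the upper bound, take $\delta\le1/64$ and $m=m(\delta)$. The inequalities (2) and $\varepsilon^m\le2\delta$ involve only pairs, so they still hold. The subsampling in Lemma 1, with the test for the nominal densities in place of $\Lambda_0$, gives a list of size $e^{20(m+t)}$. If $t>m$, a tournament with $Cm$ observations finishes.

If $t\le m$, use the sets $A_j^1$ of Lemma 3. Since $u_s\le su_1$, (3) gives $\binom\ell2\Delta\le\binom{\ell-1}2u_1+1$, and so $u_1\ge\Delta+4\ell^{-2}$. It follows that $(1-\varepsilon)(1+u_1)>1+2\ell^{-2}$. Hence every $U$ contains a $j$ with
$$\mu_n(A_j^1)<(1-\varepsilon)\int_{A_j^1}f^{(j)}-2\ell^{-3}.$$
Removing all such indices leaves fewer than $\ell$. With $C\ell^7m$ observations, the true index is removed with probability at most $\delta$. A tournament finishes the test, and majority votes extend the bound to all $\delta\le1/4$ as before.

INDEPENDENCE IS NEEDED. Huber's theorem remains true if we assume only that each observation has a conditional density in $H_j$ given the past [6]. Theorem 1 does not, so a martingale argument alone could not prove it. The following example uses a birthday effect, as does a separation of Blanc and Valiant [3].

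Index the hypotheses by $\theta\in(\mathbb F_2^2)^{\otimes D}$. For $1\le c\le D$ and nonzero $z\in\mathbb F_2^2$, let $W_{c,z}$ be the span of the elementary tensors whose $c$-th factor is $z$. A nominal observation is $(c,z,\theta+W_{c,z})$, with $(c,z)$ uniform. Since $W_{c,z}\cap W_{c,z'}=\{0\}$ for $z\ne z'$, we have $\Delta\ge2/3$. For the same reason, two nominal observations with equal $c$ and different $z$ determine $\theta$. Take all radii equal to $1/10$.

Under any $f\in H_\theta$, at least $0.7D$ values of $c$ have two nominal outcomes of probability at least $1/(6D)$ each. An i.i.d. sample of size $C\sqrt D$ therefore contains a pair determining $\theta$ with probability at least $0.9$. A tournament among the $O(D)$ values decoded from pairs gives $N(H,1/4)=O(\sqrt D)$.

Now draw $c$ without replacement. For $n\le D/10$, all conditional laws stay in $H_\theta$. The observed subspaces share a nonzero elementary tensor, so every test has average error at least $1/2$ under the uniform prior. Under this dependence, more than $D/10$ observations are needed.

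WHAT REMAINS. We have not determined whether the factor $\log(2/\Delta)$ is necessary when the radii are unchanged and $\Delta\to0$. It is never more than logarithmic in the sample size. Indeed, $M(\delta)\ge1/(2\Delta)$, so with $N^*=N(g^*,\delta)$ we always have $N(H,\delta)\le CN^*\log(2N^*)$. Also, Lemmas 1, 2 and 4 rely on the minimax theorem, and we make no claim of computational efficiency. It would be useful to have a test with the same guarantee that is as easy to compute as that of [5].

## References

[1] Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *Advances in Neural Information Processing Systems*, 36.

[2] Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probability and Mathematical Statistics*, 3:259–282.

[3] Blanc, G. and Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

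[4] Buja, A. (1984). Simultaneously least favorable experiments, part I: upper standard functionals and sufficiency. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:367–384.

[5] Devroye, L., Györfi, L. and Lugosi, G. (2002). A note on robust hypothesis testing. *IEEE Transactions on Information Theory*, 48:2111–2114.

[6] Fauß, M., Zoubir, A.M. and Poor, H.V. (2021). Minimax robust detection: classic results and recent advances. arXiv:2105.09836.

[7] Fischler, M.A. and Bolles, R.C. (1981). Random sample consensus. *Communications of the ACM*, 24:381–395.

[8] Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9:1645–1712.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[10] Huber, P.J. (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36:1753–1758.

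[11] Huber, P.J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1:251–263.

[12] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

[13] Plotkin, M. (1960). Binary codes with specified minimum distance. *IRE Transactions on Information Theory*, 6:445–450.

[14] Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176.

[15] Vallinayagam, S., Pensia, A. and Jog, V. (2026). On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741.

[16] Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043.

[17] Yang, Y. and Barron, A.R. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599.
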